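\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cx}{\leq_{\rm cx}}
\newcommand{\cC}{\mathcal C}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{\bf Sharp Limits on the Range of Contemporaneous Correlation of Multivariate Poisson INGARCH Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which contemporaneous correlation matrices are possible for $d$ count time series with Poisson conditional marginals, whatever joint distribution is used. Let $\delta$ be the least number such that every $d\times d$ correlation matrix with smallest eigenvalue at least $\delta$ is attainable whenever all means are at least $\lambda\geq1$. We determine $\delta$ up to a factor $O(\sqrt{\log d})$ for all $d$ and $\lambda$, and obtain its exact asymptotics in four regimes as $d\to\infty$. It is asymptotic to $d/(18\lambda)$ for $d\ll\sqrt\lambda$, to the dimension-free value $\frac13\sqrt{2/(\pi\lambda)}$ for $\sqrt\lambda\ll d\leq\lambda^{1-\eps}$, and to $\frac13\sqrt{(\log d)/\lambda}$ for $\log d\ll\lambda\leq d^{o(1)}$. For $\lambda=O(\log d)$ it follows an explicit curve. In particular, the range of correlation is asymptotically full if and only if $\lambda/\log d\to\infty$. For every correlation matrix with smallest eigenvalue above $\delta$, where $\lambda$ is a lower bound for the conditional means, we construct an INGARCH process having exactly this conditional correlation at all times. The process has a unique stationary and ergodic solution under the usual spectral radius condition. For fixed means, the optimal range shrinks like $1/\log d$, whereas that of the Gaussian copula shrinks at least polynomially in $d$.
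\end{abstract}
{\it\textbf{Keywords}:} Asymptotics; Convex order; Cross-correlation; Ergodicity; Multivariate count time series.

\section{Introduction}

Counts of infections, crimes or transactions are usually recorded at many sites at once, and counts from the same period are often strongly correlated even after conditioning on the past. The INGARCH models of \cite{flo} and \cite{frt} describe a single series by a Poisson distribution whose mean follows a linear recursion. The recursion extends at once to vectors. The difficulty lies in finding a joint distribution that carries the required contemporaneous correlation.

For two series, \cite{liu} used a distribution that excludes negative correlation, and \cite{cz} used one that allows both signs within a narrow interval. \cite{pbo} identified two defects of these models: the baseline distribution restricts the correlation, and the admissible values of the dependence parameter change with the conditional means. Their bivariate conditional Poisson (BCP) process has an unrestricted dependence parameter and a broad range of correlation, with one marginal that is no longer Poisson. They left dimensions $d>2$ for future work. They also observed that the range of correlation is hard to assess for copula models, such as that of \cite{fstd}, which do exist in every dimension.

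Our goal is to find how broad the range can be in dimension $d$ for \emph{any} model with Poisson conditional marginals. The identity matrix is always attainable, and we ask how close to singular a correlation matrix can safely be. Let $\delta$ be the least number such that every correlation matrix with smallest eigenvalue at least $\delta$ is attainable for all means that are at least $\lambda\geq1$. We call $1-\delta$ the range. Our main result, Theorem \ref{main}, states that, as $d\to\infty$,
\[
\delta\sim
\begin{cases}
\dfrac{d}{18\lambda}, & d\ll\sqrt\lambda,\\[3mm]
\dfrac13\sqrt{\dfrac{2}{\pi\lambda}}, & \sqrt\lambda\ll d\leq\lambda^{1-\eps}\ \text{ for a fixed }\eps>0,\\[3mm]
\dfrac13\sqrt{\dfrac{\log d}{\lambda}}, & \log d\ll\lambda\leq d^{o(1)},
\end{cases}
\]
and that $1-\delta\sim\Psi(\lambda^{-1}\log d)$ uniformly in $\lambda\geq1$. Here $\Psi(c)=1/c$ for $c\geq2$, while for $0<c\leq2$
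\begin{equation}\label{psi}
\Psi(c)=x^2/c,\qquad\text{where } x\in(0,1]\text{ solves }(1-x)\log(1-x)+x=c/2.
\end{equation}
Thus the cost of adding series is at first linear, and then stops growing near $d=\sqrt\lambda$. A fixed share of the range is lost only when $d$ is exponential in $\lambda$. We also construct a stationary and ergodic INGARCH process for every matrix inside this range, and show that the Gaussian copula falls far short of it when the means are fixed and $d$ is large.

Two other lines of work are closely related. The first concerns the compatibility of correlation matrices with given marginals. The case $d=2$ is classical \citep{whitt}. For uniform marginals, every correlation matrix is attainable if and only if $d\leq9$ \citep{dl,www,wz}, and \cite{gh} studied the failure of the Gaussian copula as $d$ grows. We know of no earlier result giving the order of $\delta$ jointly in $d$ and $\lambda$ for Poisson marginals.

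The second line concerns fair binary marginals, for which the range is the reciprocal of the Grothendieck constant of the complete graph. That constant is $O(\log d)$ by truncation arguments \citep{nrt,meg,cw}, and \cite{ammn} proved that this order is exact. A recent preprint \citep{qb} shows that it is asymptotic to $\log d$, with a lower bound based on spherical coverings. For bounded $\lambda$, our formula $1-\delta\sim\lambda/\log d$ is the Poisson counterpart of that result. Propositions \ref{clip} and \ref{sphere} build on the two ideas of this literature, truncated Gaussian vectors and configurations on a sphere. The three regimes displayed above and the curve (\ref{psi}) are different in nature: they arise from the skewness of the Poisson distribution and have no counterpart for fair binary marginals.

In Section \ref{process} we define the range and the process, establish stationarity and ergodicity, and discuss existing models. Section \ref{range} contains the main theorem and its proof. Section \ref{conclusion} lists what remains open.

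\section{Poisson INGARCH process with prescribed correlation}\label{process}

We start with the baseline distribution. For $d\geq2$ and $x\in(0,\infty)^d$, let $\cC(x)$ be the set of correlation matrices of random vectors with $\mbox{Poisson}(x_i)$ marginals. This set contains the identity $I$, and it is convex because mixing preserves the marginals. It is compact because the laws with these marginals form a weakly compact set with bounded fourth moments.

\begin{definition}[Range of correlation]
Let $\kappa(x)$ be the largest $\kappa\in[0,1]$ such that $\kappa R+(1-\kappa)I\in\cC(x)$ for every $d\times d$ correlation matrix $R$. For $\lambda>0$, put $\kappa_d(\lambda)=\inf\{\kappa(x):\min_ix_i\geq\lambda\}$.
\end{definition}

\begin{remark}
The matrices $\kappa R+(1-\kappa)I$ are exactly the correlation matrices with smallest eigenvalue at least $1-\kappa$. Hence $\delta=1-\kappa_d(\lambda)$. For $d=2$, $[-\kappa(x),\kappa(x)]$ is the largest symmetric interval of attainable correlations.
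\end{remark}

Let $\pi_x$ be the product of the $\mbox{Poisson}(x_i)$ laws. Given $\Sigma\in\cC(x)$, call a law \emph{feasible} at $x$ if it has these marginals and correlation matrix $\Sigma$. We let $P_x$ be the feasible law that minimizes the Kullback--Leibler divergence $\KL(\cdot\|\pi_x)$. This is a minimum information distribution in the sense of \cite{sy}.

In this section $|x|$ is the $\ell_1$ norm. The entropy of $\mbox{Poisson}(x_i)$ is at most $1+x_i$, by comparison with the probabilities $2^{-k-1}$. So every law $Q$ with the marginals of $\pi_x$ satisfies
\begin{equation}\label{klbound}
\KL(Q\|\pi_x)\leq d+|x|.
\end{equation}
The feasible set is convex and closed in total variation. By Theorems 2.1 and 2.2 of \cite{csi}, $P_x$ exists, is unique, and satisfies
\begin{equation}\label{pyth}
\KL(Q\|P_x)\leq\KL(Q\|\pi_x)-\KL(P_x\|\pi_x)\quad\text{for every feasible }Q.
\end{equation}

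\begin{definition}[INGARCH process with correlation $\Sigma$]\label{defproc}
Let $\omega\in(0,\infty)^d$, and let $A$ and $B$ be $d\times d$ matrices with nonnegative entries and spectral radius $\rho(A)<1$. Put $\mu=(I-A)^{-1}\omega$ and $\lambda=\min_i\mu_i$. Let $\Sigma$ be a correlation matrix whose smallest eigenvalue exceeds $1-\kappa_d(\lambda)$. The process is given by
\begin{equation}\label{rec}
Y_t\mid\mathcal F_{t-1}\sim P_{\boldsymbol\lambda_t},\qquad
\boldsymbol\lambda_{t+1}=\omega+A\boldsymbol\lambda_t+BY_t,\qquad t\geq1,
\end{equation}
where $\mathcal F_{t-1}=\sigma(\boldsymbol\lambda_1,Y_1,\ldots,Y_{t-1})$ and $\boldsymbol\lambda_1\in\mathcal X=\{x:x_i\geq\mu_i\text{ for all }i\}$.
\end{definition}

The recursion preserves $\mathcal X$, so the process is well defined. Its conditional marginals are exactly Poisson and its conditional correlation matrix is $\Sigma$ at all times. The restriction on $\Sigma$ involves the means only through the constant $\lambda$.

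\subsection{Stability theory}

We first show that $P_x$ depends regularly on $x$. The proof adapts an idea used by \cite{en} for entropic optimal transport.

\begin{lemma}\label{reg}
In the setting of Definition \ref{defproc}, each $P_x$ gives positive probability to every count vector. There is a constant $C$ such that $\TV(P_x,P_z)\leq C\sqrt{(1+|x|)|x-z|}$ for all $x,z\in\mathcal X$.
\end{lemma}

\begin{proof}
Since the eigenvalue condition is strict, there is $r>0$ such that every symmetric matrix with unit diagonal within operator norm distance $r$ of $\Sigma$ lies in $\cC(x)$ for all $x\in\mathcal X$. In particular, $I+(1+\theta)(\Sigma-I)\in\cC(x)$ for small $\theta>0$. Mixing a corresponding law with $\pi_x$ gives a feasible law of full support. By (\ref{klbound}) and (\ref{pyth}), $P_x$ has full support as well.

Now draw a vector from $P_x$ and modify its coordinates independently. If $z_i\geq x_i$, add a $\mbox{Poisson}(z_i-x_i)$ variable. Otherwise, apply binomial thinning with retention probability $z_i/x_i$. Call the resulting law $Q$, and write $J(x)=\KL(P_x\|\pi_x)$. We have $\TV(Q,P_x)\leq|x-z|$. The same operation maps $\pi_x$ to $\pi_z$, so $\KL(Q\|\pi_z)\leq J(x)$.

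The off-diagonal correlations of $Q$ are $\Sigma_{ij}u_iu_j$, with $u_i^2=\min(x_i,z_i)/\max(x_i,z_i)$. Its correlation matrix is therefore $\Sigma+\Delta$ with $\|\Delta\|\leq\theta r$, where $\theta=C_1|x-z|$ for a constant $C_1\geq1$. We may assume $0<\theta\leq1$. Choose $Q'$ with the marginals of $\pi_z$ and correlation matrix $\Sigma-(1-\theta)\Delta/\theta$. Then $Q''=(1-\theta)Q+\theta Q'$ is feasible at $z$. With $M=d+|x|+|z|$, convexity and (\ref{klbound}) give
\[
J(z)\leq\KL(Q''\|\pi_z)\leq J(x)+\theta M.
\]
By symmetry $J(x)\leq J(z)+\theta M$, so (\ref{pyth}) gives $\KL(Q''\|P_z)\leq2\theta M$. Pinsker's inequality now yields $\TV(P_x,P_z)\leq|x-z|+\theta+\sqrt{\theta M}$.
\end{proof}

\begin{theorem}\label{stab}
(i) If $\rho(A+B)<1$, the process in Definition \ref{defproc} has a unique stationary law. The stationary process is ergodic and $E(Y_t)=(I-A-B)^{-1}\omega$.

(ii) Conversely, consider any process that satisfies the recursion in (\ref{rec}) with $\rho(A)<1$, has $\mbox{Poisson}(\lambda_{it})$ conditional marginals and a constant conditional correlation matrix $\Sigma$, and has $P(Y_t=0\mid\mathcal F_{t-1})>0$ almost surely. Then $\Sigma\in\cC(\mu)$.
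\end{theorem}

\begin{proof}
(i) By Lemma \ref{reg}, $\{\boldsymbol\lambda_t\}$ is a Feller chain on the closed set $\mathcal X$. From $E_x\boldsymbol\lambda_{t+1}=\omega+(A+B)E_x\boldsymbol\lambda_t$ we get $\sup_tE_x|\boldsymbol\lambda_t|\leq C(1+|x|)$. The Krylov--Bogolyubov theorem gives an invariant law. Its mean is finite by Fatou's lemma, and hence equals $(I-A-B)^{-1}\omega$.

Let $\mathbb P_x$ be the law of the whole sequence $\{Y_t\}$ when $\boldsymbol\lambda_1=x$. Couple the processes started at $x$ and $z$ maximally at each step. As long as their counts agree, their means differ by $A^{t-1}(x-z)$. Therefore
\[
\TV(\mathbb P_x,\mathbb P_z)\leq C\sum_{t\geq1}\sqrt{(1+E_x|\boldsymbol\lambda_t|)\,|A^{t-1}(x-z)|}\leq C'\sqrt{(1+|x|)|x-z|}.
\]
A run of $n$ zero vectors has positive probability and moves $x$ to $\mu+A^n(x-\mu)$. Thus $\mu$ lies in the support of every invariant law.

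If the invariant law were not unique, there would be ergodic invariant laws $\nu,\nu'$ and a bounded Lipschitz function $f$ with $\nu(f)\neq\nu'(f)$. Let $\mathcal E$ be the set of count sequences along which $n^{-1}\sum_{t\leq n}f(\boldsymbol\lambda_t)\to\nu(f)$. This set does not depend on the starting point. The continuous function $x\mapsto\mathbb P_x(\mathcal E)$ equals $1$ on the support of $\nu$ and $0$ on that of $\nu'$, a contradiction at $\mu$. So the chain $\{(Y_t,\boldsymbol\lambda_t)\}$ has a unique invariant law, which is necessarily ergodic.

(ii) Runs of zeros give points $x_n\to\mu$ with $\Sigma\in\cC(x_n)$. The corresponding laws have bounded fourth moments, so any weak limit point is feasible at $\mu$.
\end{proof}

\begin{remark}
When $\mu=\lambda\one$, part (ii) shows that no model of the kind described there can lower the eigenvalue threshold in Definition \ref{defproc} below $1-\kappa(\lambda\one)$. Theorem \ref{main} gives the same estimates for $\kappa(\lambda\one)$ and $\kappa_d(\lambda)$.
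\end{remark}

\subsection{Existing multivariate models and their limitations}

In the BCP process, the conditional correlation varies with the means. For a fixed dependence parameter it tends to zero as the first mean grows; see Eq. (2) of \cite{pbo}. In the model of \cite{fstd}, the counts are read from a fixed vector of dependent Poisson processes, and the correlation matrix is not a free parameter. \cite{dt} proved stationarity of that model under $\rho(A+B)<1$, using this representation.

The usual way to prescribe a correlation matrix is the Gaussian copula, in which each count is a nondecreasing function of one coordinate of a Gaussian vector. It fails on a very simple pattern. For $d=2m$, let
\begin{equation}\label{blocks}
\Sigma_\kappa=\kappa vv^\top+(1-\kappa)I,\qquad v=(1,\ldots,1,-1,\ldots,-1)^\top,
\end{equation}
where $v$ has $m$ entries of each sign.

\begin{proposition}
For each $\lambda>0$ there are $C,\alpha>0$ such that a Gaussian copula with $\mbox{Poisson}(\lambda)$ marginals can attain $\Sigma_\kappa$ only if $\kappa\leq Cd^{-\alpha}$.
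\end{proposition}

\begin{proof}
By the Hermite expansion, a latent correlation $r$ produces the correlation $G(r)=\sum_{j\geq1}c_jr^j$, with $c_j\geq0$ and $\sum_jc_j=1$. The function $G$ is continuous and strictly increasing on $[-1,1]$. Since the Poisson law is not symmetric, $c_j>0$ for some even $j$.

Let $\kappa>0$ and $m\geq2$. The latent correlations must be $r$ within blocks and $-r'$ between blocks, where $G(r)=\kappa=-G(-r')$. Positive semidefiniteness, tested on $\one$, gives $r'\leq r+1/m$. On the other hand,
\[
G(r')-G(r)=G(r')+G(-r')\geq2c_j(r')^j.
\]
Hence $\kappa\leq r\leq r'$, and uniform continuity forces $r'\to0$ as $m\to\infty$. As $G$ is Lipschitz near zero, $2c_j\kappa^j\leq C/m$.
\end{proof}

By contrast, the next section shows that $\kappa_d(\lambda)\sim\lambda/\log d$ for fixed $\lambda\geq1$.

\section{Range of correlation and asymptotic results}\label{range}

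\begin{theorem}\label{main}
Let $d\geq2$ and $\lambda\geq1$. Let $\kappa$ denote either $\kappa_d(\lambda)$ or $\kappa(\lambda\one)$, and put $\delta=1-\kappa$.
\begin{itemize}
\item[(a)] There are absolute constants $c,C>0$ such that
\[
c\min\Big\{\frac d\lambda,\frac1{\sqrt\lambda}\Big\}\leq\delta\leq C\min\Big\{\frac d\lambda,\sqrt{\frac{\log d}\lambda}\Big\}.
\]
\item[(b)] If $d\to\infty$ and $d/\sqrt\lambda\to0$, then $\delta\sim d/(18\lambda)$.
\item[(c)] If $d/\sqrt\lambda\to\infty$ and $d\leq\lambda^{1-\eps}$ for a fixed $\eps>0$, then $\delta\sim\frac13\sqrt{2/(\pi\lambda)}$.
\item[(d)] If $\lambda/\log d\to\infty$ and $\log\lambda/\log d\to0$, then $\delta\sim\frac13\sqrt{(\log d)/\lambda}$.
\item[(e)] As $d\to\infty$, $\kappa/\Psi(\lambda^{-1}\log d)\to1$ uniformly in $\lambda\geq1$.
\end{itemize}
\end{theorem}

Since $\kappa_d(\lambda)\leq\kappa(\lambda\one)$, it suffices to bound $\kappa_d(\lambda)$ from below and $\kappa(\lambda\one)$ from above. We do so in Subsections \ref{lower} and \ref{upper}, and combine the bounds in Subsection \ref{assemble}.

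\subsection{Auxiliary results}

Let $N_\lambda\sim\mbox{Poisson}(\lambda)$, $\xi_\lambda=(N_\lambda-\lambda)/\sqrt\lambda$ and $\gamma=1/(6\sqrt\lambda)$. Let $Z$ be standard normal, with density $\varphi$, distribution function $\Phi$ and tail $\bar\Phi$. We write $W\cx\xi$ if $Ef(W)\leq Ef(\xi)$ for all convex $f$. For centered variables this is equivalent to
\begin{equation}\label{stop}
E(\pm W-u)_+\leq E(\pm\xi-u)_+\quad\text{for all }u\geq0\text{ and both signs}.
\end{equation}

Call $(R,L)$ a \emph{test pair} if $R$ is a correlation matrix and $L$ is positive semidefinite, with trace one and $LR=0$. For such a pair we write $D_i=L_{ii}$ and take $\mathbf Z=(Z_1,\ldots,Z_d)^\top\sim N(0,R)$. Then $L\mathbf Z=0$ almost surely and $\sum_i\sqrt{D_i}\leq\sqrt d$.

\begin{lemma}\label{dual}
Suppose that for every test pair there is a random vector $W$ with $W_i\cx\xi_{x_i}$ for all $i$ and
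\[
\sum_iD_iE(W_i^2)-E(W^\top LW)\geq\kappa_0.
\]
Then $\kappa(x)\geq\kappa_0$.
\end{lemma}

\begin{proof}
Necessarily $\kappa_0\leq1$, and we may assume $\kappa_0>0$. Suppose that $\kappa_0R_0+(1-\kappa_0)I\notin\cC(x)$ for a correlation matrix $R_0$. By separation, there is a symmetric $H$ with zero diagonal such that $\kappa_0\langle H,R_0\rangle>\langle H,\Sigma\rangle$ for all $\Sigma\in\cC(x)$, in the trace inner product. Taking $\Sigma=I$ shows that $\langle H,R_0\rangle>0$. Scale $H$ so that its maximum over correlation matrices is $\langle H,R\rangle=1$. This semidefinite program and its dual are strictly feasible. So there is a diagonal $D$ of trace one such that $L=D-H$ is positive semidefinite and $LR=0$. Take $W$ for this test pair.

By \cite{str}, $W_i\cx\xi_{x_i}$ means that a mean-preserving Markov kernel takes the law of $W_i$ to that of $\xi_{x_i}$. Apply these kernels independently given $W$, and call the result $X$. Then $E(X_iX_j)=E(W_iW_j)$ for $i\neq j$. The correlation matrix $\Sigma\in\cC(x)$ of $X$ satisfies $\langle H,\Sigma\rangle=E(W^\top HW)\geq\kappa_0\geq\kappa_0\langle H,R_0\rangle$, a contradiction.
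\end{proof}

Let $h(x)=(1+x)\log(1+x)-x$ for $x\geq-1$. Let $g$ be the inverse of $x\mapsto\mathrm{sgn}(x)\sqrt{2h(x)}$, extended by $g=-1$ on $(-\infty,-\sqrt2]$. Then $g(y)\geq y$ for $y\geq0$, $|g(y)-y|\leq Cy^2$ for all $y$, and $g(y)=y+y^2/6+O(|y|^3)$ near zero. By definition, $\Psi(c)=g(-\sqrt c)^2/c$. Since $h(-x)=\sum_{j\geq2}x^j/\{j(j-1)\}$ on $[0,1]$, we have
\begin{equation}\label{psiprop}
\begin{gathered}
\Psi\text{ is decreasing},\qquad c\Psi(c)\text{ is nondecreasing and at most }1,\\
\Psi(2)=1/2,\qquad\Psi(c)=1-\sqrt c/3+O(c)\quad(c\to0).
\end{gathered}
\end{equation}
For $z>0$ put $a(z)=-\sqrt\lambda\,g(-z/\sqrt\lambda)=z\sqrt{\Psi(z^2/\lambda)}$. Then $a(z)\leq z$, $a$ is nondecreasing, and $a(z)/z$ is nonincreasing.

\begin{lemma}\label{poisson}
(i) One can realize $\xi_\lambda$ as a nondecreasing function of $Z$ with
\[
|\xi_\lambda-\sqrt\lambda\,g(Z/\sqrt\lambda)|\leq\lambda^{-1/2}.
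\]

(ii) As $\lambda\to\infty$, uniformly in $0\leq u\leq\log\lambda$,
\[
E(\pm\xi_\lambda-u)_+=E(Z-u)_+\pm\gamma u\varphi(u)+O(\lambda^{-3/4})\varphi(u).
\]

(iii) Let $U$ be uniform on $[-\frac12,\frac12]$ and independent of $\xi_\lambda$. Let $q_\lambda$ be the increasing function for which $q_\lambda(Z)$ has the law of $\xi_\lambda+U/\sqrt\lambda$. Then $\lambda E\{q_\lambda(Z)-Z\}^2$ is bounded for $\lambda\geq1$ and tends to $1/18$ as $\lambda\to\infty$.
\end{lemma}

\begin{proof}
(i) Put $z_k=\mathrm{sgn}(k-\lambda)\sqrt{2\lambda h(k/\lambda-1)}$. The binomial inequalities of \cite{sz}, in the Poisson limit, state that
\[
\Phi(z_k)\leq P(N_\lambda\leq k)\leq\Phi(z_{k+1}),\qquad k\geq0.
\]
(For $k=0$, the first inequality is $\Phi(-\sqrt{2\lambda})\leq e^{-\lambda}$.) Under the quantile coupling, $N_\lambda=k$ therefore implies $Z\leq z_{k+1}$, and also $Z\geq z_{k-1}$ if $k\geq1$. Now use $g(z_k/\sqrt\lambda)=k/\lambda-1$ and $g\geq-1$.

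(ii) At the support points $x$ of $\xi_\lambda$ with $|x|\leq2\log\lambda$, Stirling's formula gives
\begin{equation}\label{local}
P(\xi_\lambda=x)=\lambda^{-1/2}\varphi(x)\{1+\gamma(x^3-3x)+O(\lambda^{-1}\log^6\lambda)\}.
\end{equation}
The remaining points contribute $O(e^{-\log^2\lambda})$ by Chernoff's bound. Apply the midpoint rule, with mesh $\lambda^{-1/2}$, to $\psi(x)=(\pm x-u)_+\varphi(x)\{1+\gamma(x^3-3x)\}$. Its error is at most $\lambda^{-1}$ times the total variation of $\psi'$, which is $O((1+u)^6\varphi(u))$. Finally, $\int\psi=E(Z-u)_+\pm\gamma u\varphi(u)$.

(iii) By (\ref{local}), the midpoint rule and linear interpolation, the distribution function of $\xi_\lambda+U/\sqrt\lambda$ equals $\Phi(x)-\gamma(x^2-1)\varphi(x)+o(\gamma)$, uniformly on compact sets. Hence $\sqrt\lambda\{q_\lambda(z)-z\}\to(z^2-1)/6$. By (i), this quantity is bounded in absolute value by $C(1+z^2)$. Dominated convergence gives the limit $2/36$.
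\end{proof}

\subsection{Three constructions of attainable correlations}\label{lower}

Throughout this subsection we fix $x$ with $\min_ix_i\geq\lambda$ and a test pair, and construct the vector $W$ of Lemma \ref{dual}. The first construction transforms each coordinate of $\mathbf Z$.

\begin{proposition}\label{small}
We have $1-\kappa_d(\lambda)\leq Cd/\lambda$ for $\lambda\geq1$. As $\lambda\to\infty$, uniformly in $d$,
\[
1-\kappa_d(\lambda)\leq\frac1\lambda+\{1+o(1)\}\frac d{18\lambda}.
\]
\end{proposition}

\begin{proof}
We may assume $\lambda\geq2$. For $0\leq u\leq1/2$ we have $E(U-u)_+\leq1/8$, while $E\{\pm(N_1-1)-u\}_+\geq1/(2e)$. By (\ref{stop}), $U\cx N_1-1$. Adding an independent $N_{x_i-1}$ to both sides and standardizing gives
\[
W_i:=\sqrt{1-1/x_i}\;q_{x_i-1}(Z_i)\cx\xi_{x_i}.
\]
Moreover, $E(W_i^2)\geq1-1/\lambda$. Since $L\mathbf Z=0$ and $|L_{ij}|\leq\sqrt{D_iD_j}$,
\[
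E(W^\top LW)=E\{(W-\mathbf Z)^\top L(W-\mathbf Z)\}\leq d\max_iE(W_i-Z_i)^2.
\]
The $L^2$ distance from $W_i$ to $q_{x_i-1}(Z_i)$ is $O(1/\lambda)$. Lemmas \ref{poisson}(iii) and \ref{dual} finish the proof.
\end{proof}

The second construction changes the probability measure instead of the coordinates. The vector then stays in the kernel of $L$, which removes the factor $d$.

\begin{proposition}\label{plateau}
Fix $\eps>0$. As $\lambda\to\infty$, uniformly in $d\leq\lambda^{1-\eps}$,
\[
1-\kappa_d(\lambda)\leq\{2E|Z|+o(1)\}\gamma.
\]
\end{proposition}

\begin{proof}
Fix $\eta>0$. There is an even polynomial $Q$ such that
\begin{equation}\label{major}
Q(u)\geq|u|+\eta\quad\text{for all }u,\qquad EQ(Z)\leq E|Z|+2\eta.
\end{equation}
To see this, start from $|u|=\frac2\pi\int_0^\infty(1-\cos su)s^{-2}ds$. Bound the part $s>S$ by $4/(\pi S)$. For $s\leq S$, replace the cosine by its Taylor polynomial of degree $4n+2$, which lies below it everywhere, and then add $\eta$. Taking $S$ and then $n$ large gives (\ref{major}) by dominated convergence.

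Define $p$ by $p\varphi=-(Q\varphi)''$. It is a finite linear combination of the Hermite polynomials $\He_{2j}$, $j\geq1$. We claim that there is an even polynomial $F$ in $\mathbf Z$, of degree at most that of $p$, with
\begin{equation}\label{F}
E(F\mid Z_i)=p(Z_i)\quad\text{for every }i,\qquad E(F^2)\leq C_\eta d.
\end{equation}
By linearity it suffices to treat $p=\He_{2j}$. The matrix with entries $R_{il}^j$ is a correlation matrix, so it is the Gram matrix of unit vectors $w_i\in\mathbb R^d$. The matrices $w_iw_i^\top$ have inner products $R_{il}^{2j}$, and each has inner product $1$ with $I$. Let $\sum_lc_lw_lw_l^\top$ be the orthogonal projection of $I$ on their span. Then
\[
\sum_lc_lR_{il}^{2j}=1\quad\text{for every }i,\qquad\sum_{i,l}c_ic_lR_{il}^{2j}\leq\langle I,I\rangle=d.
\]
Since $E\{\He_{2j}(Z_l)\mid Z_i\}=R_{il}^{2j}\He_{2j}(Z_i)$, the polynomial $F=\sum_lc_l\He_{2j}(Z_l)$ satisfies (\ref{F}).

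A Gaussian polynomial of degree $n$ satisfies $\|F\|_q\leq(q-1)^{n/2}\|F\|_2$ for $q\geq2$ \citep[Chapter 5]{jan}. Thus $\|\gamma F\|_q=O(\lambda^{-\eps/2})$ for each fixed $q$. The negative part of $1+\gamma F$ is at most $|\gamma F|^q$, so its $L^2$ norm is $O(\lambda^{-5})$.

Put $T=\sqrt{8\log\lambda}$. Let $W$ be the vector $\mathbf Z\,\one\{\max_i|Z_i|\leq T\}$ under the measure with density proportional to $(1+\gamma F)_+$. The normalizing constant lies between $1$ and $1+O(\lambda^{-5})$. The vector $W$ is symmetric and $LW=0$. For $0\leq u\leq T$, (\ref{F}) and two integrations by parts give
\[
E(W_i-u)_+\leq E(Z-u)_+-\gamma Q(u)\varphi(u)+O(\lambda^{-5}).
\]
Here $\varphi(u)\geq\lambda^{-4}/3$. By (\ref{major}) and Lemma \ref{poisson}(ii), the right side is at most $E(\pm\xi_{x_i}-u)_+$ for all $x_i\geq\lambda$, once $\lambda$ is large. For $u>T$ the left side vanishes. Hence $W_i\cx\xi_{x_i}$.

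Under the Gaussian law, $P(\max_i|Z_i|>T)=O(\lambda^{-3})$. By the Cauchy--Schwarz inequality,
\[
E(W_i^2)=E[Z^2\{1+\gamma p(Z)\}]+O(\lambda^{-3/2})=1-2\gamma EQ(Z)+O(\lambda^{-3/2}).
\]
All constants are independent of the test pair. Apply Lemma \ref{dual} and let $\eta\to0$.
\end{proof}

The third construction truncates $\mathbf Z$ and then moves it back towards the kernel of $L$.

\begin{proposition}\label{clip}
For $\lambda\geq1$, $r\geq1$ and $\eta=(de^{-r^2})^{1/6}$,
\begin{equation}\label{explicit}
\kappa_d(\lambda)\geq(1-6\lambda^{-1/2}-13\eta)\,\Psi(r^2/\lambda).
\end{equation}
Moreover, $\kappa_d(\lambda)\geq\{1-o(1)\}\Psi(\lambda^{-1}\log d)$ as $d\to\infty$, uniformly in $\lambda\geq1$.
\end{proposition}

\begin{proof}
We may assume $\eta<1/13$. Let $c_i$ be $Z_i$ truncated to $[-r,r]$, and put $S=\sum_i\sqrt{D_i}(Z_i-c_i)^2$. Let $y$ minimize
\[
y^\top Ly+\sum_i\sqrt{D_i}(y_i-c_i)^2.
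\]
If $D_i=0$, row $i$ of $L$ vanishes and we set $y_i=c_i$. Comparison with the candidate $\mathbf Z$ gives $y^\top Ly\leq S$. The first-order condition and the Cauchy--Schwarz inequality give
\[
\sqrt{D_i}\,|y_i-c_i|=|(Ly)_i|\leq\sqrt{D_i}\sqrt{y^\top Ly},
\]
so $|y_i-c_i|\leq\sqrt S$ for all $i$. Also $ES\leq4\sqrt d\,\varphi(r)/r^3\leq2\eta^3/r^3$.

Put $V=y\,\one\{S\leq\eta^2\}$. This vector is an odd function of $\mathbf Z$, so it is symmetric. It satisfies $|V_i|\leq\min(|Z_i|,r)+\eta$ and $V^\top LV\leq\eta$. Since $1-E(c_i^2)\leq4\bar\Phi(r)\leq2\eta$,
\[
E(V_i^2)\geq E(c_i^2)-r^2P(S>\eta^2)-2\eta E|c_i|\geq1-6\eta.
\]
By Lemma \ref{dual}, $\kappa(x)\geq s^2(1-7\eta)$ for any $s\geq0$ that ensures $sV_i\cx\xi_{x_i}$ for all $i$ and all test pairs. We claim that, for every $\lambda\geq1$,
\begin{equation}\label{claim}
sV_i\cx\xi_\lambda\quad\text{if}\quad0\leq s\leq(1-\theta)\sqrt{\Psi(r^2/\lambda)},\qquad\theta=3(\lambda^{-1/2}+\eta).
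\end{equation}

Put $w(z)=s\{\min(z,r)+\eta\}$. The monotonicity properties of $a$ give $a(z)\geq\sqrt{\Psi(r^2/\lambda)}\min(z,r)$ and $a(z)\geq\min(z,1)/\sqrt2$. Taking a convex combination of these bounds,
\[
a(z)-\lambda^{-1/2}-w(z)\geq\theta\min(z,1)/\sqrt2-\lambda^{-1/2}-\eta.
\]
For every $z_0\geq0$, the right side has nonnegative Gaussian integral over $(z_0,\infty)$, because $E\{\min(Z,1)\mid Z>z_0\}\geq1/2$. Given $u\geq0$, choose $z_0\in[0,\infty]$ with $\{z>0:w(z)>u\}=(z_0,\infty)$. By symmetry of $V_i$,
\[
E(sV_i-u)_+\leq E\{w(Z)-u;Z>z_0\}\leq E\{a(Z)-\lambda^{-1/2}-u;Z>z_0\}.
\]
By Lemma \ref{poisson}(i), each of $\xi_\lambda$ and $-\xi_\lambda$ can be coupled with $Z$ so as to be at least $a(Z)-\lambda^{-1/2}$ on $\{Z>0\}$. This proves (\ref{claim}). The bound on $s$ in (\ref{claim}), when nonnegative, increases with $\lambda$, so (\ref{explicit}) follows.

For the last assertion, fix $\eps\in(0,1/4)$. Take $r^2=(1+\eps)\log d$, so that $\eta\to0$, and $s=(1-4\eps)\sqrt{\Psi(r^2/\lambda)}$. For large $d$, (\ref{claim}) gives $sV_i\cx\xi_{x_i}$ whenever $x_i\geq\eps^{-2}$. If $x_i<\eps^{-2}$, then $s\leq(1-4\eps)\sqrt{x_i}/r$ by (\ref{psiprop}). Hence $|sV_i|\leq(1-\eps)\sqrt{x_i}$ for large $d$, and $E|sV_i|\to0$ uniformly. Meanwhile $E\{\pm\xi_{x_i}-(1-\eps)\sqrt{x_i}\}_+$ is bounded away from zero on $1\leq x_i\leq\eps^{-2}$. So (\ref{stop}) holds for these coordinates too. Finally, $\Psi(r^2/\lambda)\geq\Psi(\lambda^{-1}\log d)/(1+\eps)$, and we let $\eps\to0$.
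\end{proof}

\subsection{Two obstructions}\label{upper}

The first obstruction is the two-block matrix (\ref{blocks}). It forces the two block averages to be almost opposite, although both inherit a positive skewness.

\begin{proposition}\label{two}
Let $\delta=1-\kappa(\lambda\one)$ and $m=\lfloor d/2\rfloor$. If $f$ is odd and $f'$ is Lipschitz with constant $M$, then
\begin{equation}\label{twoineq}
2Ef(\xi_\lambda)\leq M\delta+\big(\|f'(\xi_\lambda)\|_2+M\sqrt\delta\big)\sqrt{2\delta/m}.
\end{equation}
For fixed $f$ and $\lambda\to\infty$, we have $Ef(\xi_\lambda)=\gamma E\{Zf''(Z)\}+o(\gamma)$.
\end{proposition}

\begin{proof}
There is a vector $X$ of length $2m$ with marginals $\xi_\lambda$ and covariance matrix $\Sigma_{1-\delta}$. Let $\bar X_1$ and $\bar X_2$ be its block averages. Then $E(\bar X_1+\bar X_2)^2=2\delta/m$, and $E(X_i-\bar X_j)^2=\delta(1-1/m)$ for $i$ in block $j$. Expand $f(X_i)$ around $\bar X_j$ and average over the block. The linear terms cancel, so
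\[
Ef(\xi_\lambda)\leq Ef(\bar X_j)+\tfrac12M\delta(1-1/m),\qquad j=1,2.
\]
Since $f$ is odd,
\[
f(\bar X_1)+f(\bar X_2)\leq f'(\bar X_1)(\bar X_1+\bar X_2)+\tfrac12M(\bar X_1+\bar X_2)^2.
\]
Together with $\|f'(\bar X_1)\|_2\leq\|f'(\xi_\lambda)\|_2+M\sqrt\delta$, this gives (\ref{twoineq}). For the last assertion, write
\[
Ef(\xi_\lambda)=\int_0^\infty f''(u)\{E(\xi_\lambda-u)_+-E(-\xi_\lambda-u)_+\}\,du.
\]
Use Lemma \ref{poisson}(ii) for $u\leq\log\lambda$ and Chernoff's bound for larger $u$.
\end{proof}

The second obstruction uses many blocks, with factor loadings spread over a sphere. The block averages are then forced to have tails that are essentially no lighter than Gaussian, whereas the lower tail of the Poisson law is lighter.

\begin{proposition}\label{sphere}
Fix $\eps\in(0,1/20)$ and put $r^2=(1-20\eps)\log d$. For all $d\geq d_0(\eps)$ and all $\lambda\geq1$,
\[
\sqrt{\kappa(\lambda\one)}\leq(1+4d^{-\eps})\Big(1+\frac2{r\max(r,\sqrt\lambda)}\Big)\sqrt{\Psi(r^2/\lambda)}.
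\]
\end{proposition}

\begin{proof}
Put $\tau=d^{-\eps}$, $k=\lceil d^{3\eps}\rceil$, $n=\lfloor\sqrt d\rfloor$ and $T^2=(1-12\eps)\log d$.

\emph{Step 1: the loadings.} For large $d$ there are unit vectors $v_1,\ldots,v_n\in\mathbb R^k$ such that, for every unit vector $y$,
\begin{gather}
\frac kn\sum_j\langle v_j,y\rangle^2\leq(1+\tau)^2,\label{frame}\\
\#\{j:\sqrt k\langle v_j,y\rangle\geq(1-\tau)u\}\geq n\bar\Phi(u)\quad\text{for all }1\leq u\leq T.\label{caps}
\end{gather}
Indeed, normalize independent standard Gaussian vectors $G_1,\ldots,G_n$. With probability tending to one, all their lengths lie within a factor $1\pm\tau/4$ of $\sqrt k$, and the matrix with rows $G_j$ has operator norm at most $\sqrt n+2\sqrt k$ \citep{ds}. Since $\sqrt{k/n}=o(\tau)$, this gives (\ref{frame}).

Take a net of the unit sphere with mesh $\tau/(8\sqrt k)$ and a grid in $[0,T]$ with step $\tau/4$. They give $\exp\{O(k\log d)\}$ pairs $(y',u')$. We have $\bar\Phi(u'+\tau/4)\leq(1-\tau/8)\bar\Phi(u')$. By Chernoff's bound, the probability that fewer than $n\bar\Phi(u'+\tau/4)$ indices satisfy $\langle G_j,y'\rangle\geq u'$ is at most
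\[
\exp\{-\tau^2n\bar\Phi(T)/128\}=\exp\{-d^{4\eps+o(1)}\}.
\]
With probability tending to one this happens for no pair. Given $y$ and $u$, choose the nearest $y'$ and a grid point $u'\in[u-\tau/2,u-\tau/4]$. Then at least $n\bar\Phi(u)$ indices satisfy $\langle G_j,y\rangle\geq u-3\tau/4$, which implies (\ref{caps}).

\emph{Step 2: a tail inequality.} Write $\kappa=\kappa(\lambda\one)$. Let $R$ be the Gram matrix of the $v_j$, each repeated $n$ times. As $n^2\leq d$, there is a vector with marginals $-\xi_\lambda$ and covariance matrix $\kappa R+(1-\kappa)I$. Its vector $\bar X\in\mathbb R^n$ of block averages has covariance matrix $\kappa VV^\top+(1-\kappa)I/n$, where $V$ has rows $v_j$. Let $w$ be the orthogonal projection of $\bar X$ on the column space of $V$, and put $S^2=n^{-1}\sum_jw_j^2$. Then
\begin{equation}\label{resid}
E(S^2)\geq\kappa,\qquad\frac1n\sum_jE(\bar X_j-w_j)^2\leq\frac1n.
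\end{equation}
By (\ref{frame}) and (\ref{caps}), at least $n\bar\Phi(u)$ coordinates of $w$ are at least $(1-2\tau)Su$, for every $u\in[1,T]$. For any $b>0$, with $Z$ independent of $S$, it follows that
\[
\frac1n\sum_jE(w_j-b)_+^2\geq E\big[\{(1-2\tau)SZ-b\}_+^2;\ r\leq Z\leq T\big].
\]
For $z\geq0$, the function $v\mapsto(z\sqrt v-b)_+^2$ is convex and nondecreasing. By Jensen's inequality we may therefore replace $S$ by $\sqrt\kappa$ on the right. Convexity also gives $E(\bar X_j-b)_+^2\leq E(-\xi_\lambda-b)_+^2$. By (\ref{resid}) and Minkowski's inequality,
\begin{equation}\label{tail}
E\big[\{(1-2\tau)\sqrt\kappa Z-b\}_+^2;\ r\leq Z\leq T\big]\leq\big(\|(-\xi_\lambda-b)_+\|_2+n^{-1/2}\big)^2.
\end{equation}

\emph{Step 3: comparison with the Poisson tail.} Put $s=\sqrt{\Psi(r^2/\lambda)}=a(r)/r$, and note that $s\geq1/r$. If $r^2\geq2\lambda$, take $b=sr=\sqrt\lambda$, so that $(-\xi_\lambda-b)_+=0$. Otherwise $s\geq1/\sqrt2$, and we take $b=sr+\lambda^{-1/2}$. Since $a(z)\leq s\max(z,r)$, Lemma \ref{poisson}(i) shows that in both cases
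\[
\|(-\xi_\lambda-b)_+\|_2\leq s\|(Z-r)_+\|_2,\qquad s\leq\frac br\leq s\Big(1+\frac2{r\max(r,\sqrt\lambda)}\Big).
\]
Suppose that $(1-2\tau)\sqrt\kappa\geq(1+\tau)b/r$. On $\{Z\geq r\}$ we then have $(1-2\tau)\sqrt\kappa Z-b\geq s(Z-r+\tau)$. Substituting in (\ref{tail}) and dividing by $s^2$ gives
\[
\tau^2\{\bar\Phi(r)-\bar\Phi(T)\}\leq E(Z^2;Z>T)+\frac{2r\|(Z-r)_+\|_2}{\sqrt n}+\frac{r^2}n.
\]
The left side is $d^{-1/2+8\eps+o(1)}$, while the right side is at most $d^{-1/2+6\eps+o(1)}$. This is impossible for large $d$. Hence $\sqrt\kappa\leq(1+4\tau)b/r$.
\end{proof}

\begin{remark}
For fixed $\lambda$ and large $d$, this proof uses only that the standardized marginals are at least $-\sqrt\lambda$. So the range is at most $\{1+o(1)\}\lambda/\log d$ for any nonnegative marginals with finite positive variances whose ratios of squared mean to variance are at most $\lambda$. In particular, replacing the $\mbox{Poisson}(\lambda)$ marginals by overdispersed ones with the same mean cannot improve it.
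\end{remark}

\subsection{Proof of Theorem \ref{main}}\label{assemble}

\begin{proof}
(a) Proposition \ref{small} gives $\delta\leq Cd/\lambda$. This settles the upper bound if $d\leq\sqrt\lambda$, and the case $\lambda<2$ is trivial. For $\lambda\geq2$, take $r^2=\log d+3\log\lambda$ in (\ref{explicit}). Then $\eta=\lambda^{-1/2}$ and
\begin{equation}\label{mid}
\delta\leq19\lambda^{-1/2}+1-\Psi\big(\lambda^{-1}(\log d+3\log\lambda)\big).
\end{equation}
If $d>\sqrt\lambda$, this is at most $C\sqrt{(\log d)/\lambda}$ by (\ref{psiprop}).

For the lower bound, take $f=-\sin$ in (\ref{twoineq}). With $\theta=\lambda^{-1/2}\leq1$, the Poisson characteristic function gives
\[
Ef(\xi_\lambda)=e^{-\lambda(1-\cos\theta)}\sin\{\lambda(\theta-\sin\theta)\}\geq c\theta.
\]
So $2c\lambda^{-1/2}\leq\delta+2\sqrt{2\delta/m}$, and one of the two terms on the right is at least $c\lambda^{-1/2}$.

(b) The upper bound is Proposition \ref{small}, which also shows that $\delta=o(\gamma)$. Let $f$ be the odd function with $f'(0)=-1$ and with $f''(z)$ equal to $2z$ truncated to $[-M,M]$. For fixed $M$, Proposition \ref{two} gives
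\[
2\gamma E\{Zf''(Z)\}+o(\gamma)\leq\{\|f'(Z)\|_2+o(1)\}\sqrt{2\delta/m}.
\]
As $M\to\infty$, we have $E\{Zf''(Z)\}\to2$ and $\|f'(Z)\|_2\to\|Z^2-1\|_2=\sqrt2$. Hence $\delta\geq\{1-o(1)\}4\gamma^2m\sim d/(18\lambda)$.

(c) The upper bound is Proposition \ref{plateau}, since $2\gamma E|Z|=\frac13\sqrt{2/(\pi\lambda)}$. In particular $\delta=O(\gamma)$. Also $1/m=o(\gamma)$, so $\sqrt{\delta/m}=o(\gamma)$. Proposition \ref{two} with $f(z)=z|z|/2$ and $M=1$ gives $2\gamma E|Z|\leq\delta+o(\gamma)$.

(d) The upper bound follows from (\ref{mid}) and (\ref{psiprop}). In Proposition \ref{sphere}, the first two factors are $1+o(\lambda^{-1/2})$, because $\lambda=d^{o(1)}$ and $r\to\infty$. Therefore $\delta\geq\{1-o(1)\}\frac13\sqrt{(1-20\eps)(\log d)/\lambda}$. Let $\eps\to0$.

(e) The lower bound for $\kappa$ is Proposition \ref{clip}. By Proposition \ref{sphere} and (\ref{psiprop}), $\kappa\leq\{1+o(1)\}\Psi(\lambda^{-1}\log d)/(1-20\eps)$ uniformly in $\lambda\geq1$. Let $\eps\to0$.
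\end{proof}

\section{Concluding remarks}\label{conclusion}

A broad range of contemporaneous correlation is compatible with exact Poisson marginals far beyond the bivariate case. As $d\to\infty$ with $\lambda\geq1$, the range tends to one if and only if $\lambda/\log d\to\infty$, and to zero if and only if $\lambda/\log d\to0$. Every matrix strictly inside the range is the constant conditional correlation of an INGARCH process, which has a unique stationary and ergodic solution when $\rho(A+B)<1$. The range is a guarantee over all correlation patterns, and particular matrices outside it may still be attainable.

Some cases of Theorem \ref{main} remain incomplete. When $d$ is bounded or of order $\sqrt\lambda$, we obtain the order of $\delta$ but not its constant. When $d=\lambda^{\alpha+o(1)}$ with a fixed $\alpha\geq1$, part (a) determines $\delta$ only up to a factor of order $\sqrt{\log d}$. In particular, we do not know where the dimension-free regime in part (c) ends.

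There are also practical questions. The laws $P_x$ are defined by convex optimization, and we have no closed form for them, unlike the BCP distribution. We have not studied their computation or the estimation of the parameters. It would be valuable to find a family with an explicit likelihood that comes close to the optimal range, and to determine the analogue of $\Psi$ for negative binomial marginals.

\end{document}
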